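# The Price of Infeasibility in Optimization with Orthogonal Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Retraction-free methods evaluate the objective outside the Stiefel manifold. Their guarantees therefore involve its ambient smoothness $L$, which can be far larger than its smoothness $\ell$ along the manifold. Under a local Riemannian PŁ condition, the iteration bound of Sun, Chen, Garcia and Shahrampour for the landing algorithm is at least linear in $L$. We determine the true dependence, up to absolute constants, in the dimension-free worst case with a small initial gap. For feasible starts and the best constant step size $\alpha$ and penalty $\lambda$ with $\alpha\lambda\le1$, the complexity grows like $L^{1/2}$. Larger steps can trap the iterates away from the minimizers, even on the circle. Each added Newton–Schulz correction halves the exponent. Among all methods built from gradients, linear combinations and matrix products, the optimal number of sequential rounds exceeds the iteration bound of Riemannian gradient descent by a factor of order $\log\big(2+\log(L/\ell)/\log(\ell/\varepsilon)\big)$, where $\varepsilon$ is the target accuracy.

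## I. Introduction

Principal component analysis, dictionary learning and the training of orthogonal network layers lead to the problem

$$
\min f(x)\quad\text{s.t.}\quad x\in\mathcal M=\mathrm{St}(d,r)\triangleq\{x\in\mathbb R^{d\times r}\mid x^\top x=I_r\}. \tag{1}
$$

Riemannian gradient descent solves (1) with one retraction per step. The landing algorithm [2], [3] replaces the retraction with a few matrix products and lets the iterates leave $\mathcal M$. Sun, Chen, Garcia and Shahrampour [1] proved its local linear convergence under a Riemannian Polyak–Łojasiewicz (PŁ) condition.

As noted in [1], the two hypotheses of that result concern different sets. The PŁ condition, with constant $\mu$, is imposed on $\mathcal M$. Smoothness, with constant $L$, is imposed on the whole space. Adding a function that vanishes on $\mathcal M$ can make $L$ arbitrarily large without changing problem (1). Riemannian gradient descent is unaffected: it reduces a small gap $\Delta$ to $\varepsilon$ in $O\big(\frac\ell\mu\log\frac\Delta\varepsilon\big)$ steps, where $\ell$ is the smoothness of $f$ along $\mathcal M$.

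We ask how much of the dependence on $L$ in [1] is necessary. The answer is as follows.

1. In Section II, we describe the landing algorithm with optional Newton–Schulz corrections. We also define *product methods*, which use only gradients, linear combinations and matrix products.
2. In Sections III-A to III-C, we state the assumptions and prove linear convergence with step sizes that can be much larger than $1/L$ (Theorem III.6).
3. In Section III-D, we show that no constant parameters with $0\le\alpha\lambda\le1$ give a better complexity (Theorem III.8).
4. In Section III-E, we prove matching bounds for the class of all product methods, which allows momentum and adaptive steps (Theorem III.11).

The table gives the resulting worst-case complexities, divided by $\frac1\mu\log\frac\Delta\varepsilon$. They hold under Assumptions III.1–III.3 in the local regime (6), with the worst case taken over all dimensions.

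| Method | Start | Complexity |
|---|---|---|
| Landing, best constant parameters with $\alpha\lambda\le1$ | feasible | $\Theta\big(\ell+L^{1/2}(\ell\Delta)^{1/4}\big)$ |
| The same, for $L\ge\ell^2/\Delta$ | within $\sqrt{\Delta/L}$ of $\mathcal M$ | $\Theta\big(L^{3/4}\Delta^{1/4}\big)$ |
| The same, with $n$ corrections per step and $q=2^{n+1}$ | feasible | $\Theta\big(\ell+L^{1/q}(\ell\Delta)^{(1-1/q)/2}\big)$ |
| Best product method, counted in rounds | feasible | $\Theta\big(\ell\log\big(2+\frac{\log(L/\ell)}{\log(\ell/\varepsilon)}\big)\big)$ |

### A. Related Literature

*1) Retraction-Free Approaches:* The contraction factor in [1] is at best $1-\mu/(8L')$, where $L'$ dominates the ambient smoothness, the gradient norm and the smoothness of a merit function. Zhang et al. [4] analyze a related iteration with a fixed penalty step, also in terms of ambient constants. Other infeasible methods include PLAM [9], ExPen [10], and landing methods with second-order steps [6], line search [7] or momentum [8].

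The closest recent result is due to Su and Huang [5]. They follow each gradient step with one Newton–Schulz iteration and choose the step size adaptively. After sufficiently many iterations, their rate is governed by the Riemannian Hessian alone. Our bounds count all iterations and are uniform over the function class, so they measure a cost that an asymptotic rate does not see. The gap between ambient and intrinsic smoothness was also noted in [11] for finite-difference gradients. We know of no earlier lower bound for retraction-free methods in terms of this gap.

*2) Lower Bounds:* Yue, Fang and Lin [12] proved that gradient descent is optimal for smooth PŁ functions in Euclidean space. We borrow their idea of a zero-chain with geometrically decreasing scales, and use gates in the style of Carmon et al. [13]. Cycles are a known way to refute convergence of momentum methods [14], [15], and bounding depth by degree is classical [16]. The new ingredient in both of our lower bounds is the curvature of $\mathcal M$, which forces a method to query $f$ at points where its values need not reflect problem (1).

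## II. Problem Formulation

### A. Notations

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. Hessians are measured in the induced operator norm. The skew and symmetric parts of a square matrix are $\mathrm{skew}(\cdot)$ and $\mathrm{sym}(\cdot)$.

The distance from $x$ to $\mathcal M$ is $\mathrm{dist}(x)$. If $x$ has full column rank, its nearest point in $\mathcal M$ is $\Pi(x)=x(x^\top x)^{-1/2}$. The set of points within distance $\delta$ of $\mathcal S$ is $\mathcal D(\mathcal S,\delta)$.

The letters $c,C$ denote positive absolute constants that may change between occurrences, while numbered constants are fixed. We fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$.

### B. Riemannian Optimization

As in [1], the relative gradient is

$$
\mathrm{grad}f(x)=A(x)x,\qquad A(x)\triangleq\mathrm{skew}(\nabla f(x)x^\top).
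$$

For $y\in\mathcal M$, let $\nabla_Tf(y)=\nabla f(y)-y\,\mathrm{sym}(y^\top\nabla f(y))$ be the tangential part of the gradient. It depends only on $f|_{\mathcal M}$. Since $A(y)=\mathrm{skew}(\nabla_Tf(y)y^\top)$, we have, for every skew matrix $B$,

$$
\|\mathrm{grad}f(y)\|\le\|A(y)\|\le\|\nabla_Tf(y)\|,\qquad\langle\nabla_Tf(y),By\rangle=\langle A(y),B\rangle. \tag{2}
$$

If $v$ is tangent at $y$, then $(y+v)^\top(y+v)=I_r+v^\top v$, and hence

$$
\mathrm{dist}(y+v)\le\|v\|^2/2. \tag{3}
$$

### C. Retraction-Free Algorithms

The Newton–Schulz map is $N(x)=\frac12x(3I_r-x^\top x)$ [17]. It acts on each singular value $t$ through $1-N(t)=\frac12(t-1)^2(t+2)$. Thus, if $\mathrm{dist}(x)\le\frac12$,

$$
\Pi(N(x))=\Pi(x),\qquad\mathrm{dist}(x)^2\le\mathrm{dist}(N(x))\le2\,\mathrm{dist}(x)^2. \tag{4}
$$

**Algorithm 1 (Landing with corrections).** Given $x_0$, $\alpha>0$, $\lambda\ge0$ and integers $n_k\ge0$, set

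$$
x_{k+1}=N^{n_k}\Big(x_k-\alpha\,\mathrm{grad}f(x_k)-\alpha\lambda\,x_k(x_k^\top x_k-I_r)\Big),
$$

where $N^n$ is the $n$-fold composition of $N$.

The case $n_k=0$ is the landing algorithm. The case $\lambda=0$, $n_k=1$ is the update of [5] with a constant step. We consider $0\le\alpha\lambda\le1$, which contains the range $\alpha\lambda\le\frac12$ used in [1]. For $\alpha\lambda>1$, the penalty step multiplies small constraint violations by $1-2\alpha\lambda<-1$ and so amplifies them.

**Definition II.1 (Product Methods).** Let $\mathcal V_0=\mathrm{span}\{x_0\}$ and

$$
\mathcal V_{k+1}=\mathrm{span}\{x,\ \nabla f(x),\ xy^\top z\mid x,y,z\in\mathcal V_k\}.
$$

A method is a *product method* if every point it has produced after $k$ rounds lies in $\mathcal V_k$.

One round may contain any number of gradients and products. Scalar coefficients are free and may depend on $f$ in any way, so momentum and line searches are allowed. The class contains Algorithm 1, whose $k$-th iteration takes at most $n_k+2$ rounds. It also contains PLAM, gradient descent on ExPen, and the deterministic gradient methods of [4], [5]. It excludes factorizations, entrywise or columnwise operations, auxiliary matrices such as random sketches, and Hessian oracles.

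## III. Theoretical Analysis

We first state the assumptions and introduce a merit function. We then prove the upper bound and the two lower bounds.

### A. Technical Assumptions

**Assumption III.1 (Ambient Smoothness).** The function $f$ is $C^2$, with $\|\nabla^2f\|\le L$ on $\mathbb R^{d\times r}$ and $\|\nabla f\|\le L$ on $\mathcal M$.

**Assumption III.2 (Intrinsic Smoothness).** For all $y,y'\in\mathcal M$,

$$
|f(y')-f(y)-\langle\nabla_Tf(y),y'-y\rangle|\le\tfrac\ell2\|y'-y\|^2.
$$

**Assumption III.3 (Local Riemannian PŁ Condition).** The set $\mathcal S$ of local minimizers of (1) with a given value $f^*$ is nonempty, and

$$
0\le f(y)-f^*\le\tfrac1{2\mu}\|\mathrm{grad}f(y)\|^2\qquad\text{for all }y\in\mathcal M\cap\mathcal D(\mathcal S,2\delta).
$$

Our $L$ plays the role of $\hat L$ in [1]. Compared with the assumptions stated there, we bound the Hessian on both sides and require $f\ge f^*$ in the PŁ region. In all our hard instances, $\mathcal S$ is the set of global minimizers.

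Assumption III.2 depends only on $f|_{\mathcal M}$ and is standard [18]. If $\tilde f$ is any $C^2$ function that agrees with $f$ on $\mathcal M$, it holds with

$$
\ell=\sup\|\nabla^2\tilde f\|+\max_{\mathcal M}\|\nabla\tilde f\|. \tag{5}
$$

This follows from Taylor's theorem and the identity $\mathrm{sym}(y^\top(y'-y))=-\frac12(y'-y)^\top(y'-y)$.

An *instance* is a function satisfying these assumptions, in any dimensions $d\ge r$, together with a point $x_0$ such that

$$
\mathrm{dist}(x_0)\le\eta,\qquad\Pi(x_0)\in\mathcal D(\mathcal S,\delta),\qquad f(\Pi(x_0))-f^*\le\Delta.
$$

An *$\varepsilon$-solution* is a full-rank $x$ with $f(\Pi(x))-f^*\le\varepsilon$. Our lower bounds therefore hold even if the final projection is free. Throughout, we work in the regime

$$
0<\mu\le c_0\ell,\quad\ell\le L,\quad0<\delta\le\tfrac18,\quad0<\Delta\le c_0\mu\delta^2,\quad0<\varepsilon\le c_0\Delta, \tag{6}
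$$

where $c_0\le10^{-4}$ is a sufficiently small absolute constant. The analysis in [1] likewise needs an initial gap of at most a constant times $\mu\delta^2$.

Replacing $(f,\alpha,\lambda)$ by $((f-f^*)/\ell,\ \alpha\ell,\ \lambda/\ell)$ leaves the iterates unchanged. **In all lemmas and proofs we take $\ell=1$ and $f^*=0$, and write $\sigma=\sqrt\Delta$.** By (6), $\sigma\le\sqrt{\Delta/\mu}\le\delta/100$.

### B. Merit Function

We take $\alpha\lambda=\frac12$, so that the penalty step is itself a Newton–Schulz step (see also [6]). As in [4], [5], we follow the projected iterates.

A step of length $u$ leaves $\mathcal M$ by about $u^2$, which perturbs the next gradient by about $Lu^2$. Since $A(x)$ is skew, this perturbation again affects feasibility only at second order. The next lemma makes this precise.

**Lemma III.4 (One Step).** Let $\alpha\|A(x)\|+2\,\mathrm{dist}(x)\le u\le\frac12$. Put $y=\Pi(x)$, $x'=N^n(N(x)-\alpha A(x)x)$ and $q=2^{n+1}$. Then

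$$
\mathrm{dist}(x')\le u^q/2,\qquad\|\Pi(x')-y+\alpha A(x)y\|\le u^2.
$$

*Proof.* By (4), it suffices to treat $n=0$. Let $h=\mathrm{dist}(x)$ and $s=\alpha\|A(x)\|$. Then $x'=y-\alpha A(x)y+w$, where

$$
w=N(x)-y-\alpha A(x)(x-y),\qquad\|w\|\le2h^2+sh\le u^2/2.
$$

The vector $A(x)y$ is tangent at $y$, so (3) gives $\mathrm{dist}(x')\le s^2/2+sh+2h^2\le u^2/2$. The second quantity in the statement is at most $\mathrm{dist}(x')+\|w\|\le u^2$. ∎

For the iterates of Algorithm 1, define

$$
y_k=\Pi(x_k),\quad b_k=\|A(y_k)\|,\quad m_k=(3\alpha L+2)\,\mathrm{dist}(x_k),\quad u_k=\alpha b_k+m_k.
$$

Our merit function is

$$
V_k\triangleq f(y_k)+\psi(m_k),\qquad\psi(m)\triangleq\min\{m^2/\alpha,\ 6\sigma m\}.
$$

We also write $\Delta_k=(1-\alpha\mu/2)^k\Delta$ and $q_k=2^{n_k+1}$.

**Lemma III.5 (Descent).** Run Algorithm 1 on an instance with $\alpha\le\frac1{100}$, $\alpha\lambda=\frac12$ and $m_0\le\sigma/20$. Suppose that $m_{j+1}\le u_j/8$ for all $j<k$. Then

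$$
b_k\le3\sigma,\qquad u_k^2\le\Delta_k,\qquad0\le f(y_k)\le2\Delta_k-\mathrm{dist}(x_k)^2,
$$

and

$$
m_{k+1}\le\big(\tfrac32\alpha L+1\big)u_k^{q_k}. \tag{7}
$$

*Proof.* We use induction on the statement

$$
y_k\in\mathcal D(\mathcal S,\tfrac32\delta),\qquad m_k\le\sigma/20,\qquad V_k\le2\Delta_k. \tag{8}
$$

It holds for $k=0$. Assume that it holds up to index $k$. Then $f(y_k)\ge0$ and $\psi(m_k)\ge16m_k^2\ge\mathrm{dist}(x_k)^2$, which gives the claim on $f(y_k)$.

*Gradient bound.* Let $t=\nabla_Tf(y_k)$. If $t\ne0$, put $y'=\Pi(y_k-\sigma t/\|t\|)$. By (3), $\|y'-y_k\|\le\sigma+\sigma^2/2\le\delta/2$, so $f(y')\ge0$. Assumption III.2 gives

$$
0\le2\sigma^2-\sigma(1-\sigma/2)\|t\|+\tfrac12\sigma^2(1+\sigma/2)^2.
$$

Hence $b_k\le\|t\|\le3\sigma$ and $u_k\le\sigma/10$.

*Function decrease.* Assumption III.1 gives $\|A(x_k)-A(y_k)\|\le3L\,\mathrm{dist}(x_k)$. So Lemma III.4 applies with $u=u_k$. It yields (7) and

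$$
\|y_{k+1}-y_k\|\le u_k+u_k^2\le2u_k\le\delta/2.
$$

In particular $f(y_{k+1})\ge0$. By Assumption III.2 and (2),

$$
\begin{aligned}
f(y_{k+1})&\le f(y_k)-\alpha b_k^2+b_km_k+3\sigma u_k^2+\tfrac12(u_k+u_k^2)^2\\
&\le f(y_k)-\alpha b_k^2+b_km_k+u_k^2.
\end{aligned}
$$

Young's inequality and $b_k\le3\sigma$ give $b_km_k\le\frac12\alpha b_k^2+\frac12\psi(m_k)$. Also $u_k^2\le2\alpha^2b_k^2+\frac18\psi(m_k)$. Therefore

$$
0\le f(y_{k+1})\le f(y_k)-(\tfrac12-2\alpha)\alpha b_k^2+\tfrac58\psi(m_k). \tag{9}
$$

It follows that $\alpha b_k^2\le4V_k$, and so $u_k^2\le(8\alpha+\frac18)V_k\le\Delta_k$. All conclusions of the lemma now hold at index $k$.

*Induction step.* Suppose that $m_{k+1}\le u_k/8$. Then $m_{k+1}\le\sigma/20$ and $m_{k+1}\le\frac14\max\{\alpha b_k,m_k\}$. The latter gives $\psi(m_{k+1})\le\frac1{16}\alpha b_k^2+\frac14\psi(m_k)$. Adding this to (9) and using $b_k^2\ge2\mu f(y_k)$, we get

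$$
V_k-V_{k+1}\ge\tfrac14\alpha b_k^2+\tfrac18\psi(m_k)\ge\tfrac12\alpha\mu V_k. \tag{10}
$$

Thus $V_{k+1}\le2\Delta_{k+1}$.

It remains to locate $y_{k+1}$, for which we use the classical Łojasiewicz length argument. Inequality (10) holds at every index $j\le k$. Taking the geometric mean of its two lower bounds gives $V_j-V_{j+1}\ge\alpha b_j\sqrt{\mu V_j/8}$. Hence

$$
\sqrt{V_j}-\sqrt{V_{j+1}}\ge\alpha b_j\sqrt{\mu/32}.
$$

This also holds when $V_j=0$, since then $b_j=0$. Summing gives $\sum_{j\le k}\alpha b_j\le8\sqrt{\Delta/\mu}$. Since $m_{j+1}\le u_j/8$,

$$
\|y_{k+1}-y_0\|\le2\sum_{j\le k}u_j\le\tfrac{16}7\big(m_0+8\sqrt{\Delta/\mu}\big)\le\delta/2.
$$

This proves (8) at index $k+1$. ∎

If $N^{n_k}$ is replaced by $\Pi$ and $x_0\in\mathcal M$, then $m_k=0$ for all $k$. The same proof then gives the usual bound $O\big(\frac\ell\mu\log\frac\Delta\varepsilon\big)$ for Riemannian gradient descent.

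### C. Local Linear Convergence with Larger Steps

Fix $n_k=n$, and define

$$
q=2^{n+1},\qquad G=\sqrt{\ell\Delta}+L\eta,\qquad\Gamma=L^{1/q}G^{1-1/q}.
$$

**Theorem III.6.** Assume (6) and $0\le\eta\le(\Delta/\ell)^{q/2}$. Run Algorithm 1 with $n_k=n$, $\alpha=\frac1{100(\ell+\Gamma)}$ and $\lambda=\frac1{2\alpha}$. On every instance and for all $k\ge0$,

$$
|f(\Pi(x_k))-f^*|+\ell\,\mathrm{dist}(x_k)^2\le2\Delta\Big(1-\frac{\mu}{200(\ell+\Gamma)}\Big)^k.
$$

*Proof.* Since $\Gamma\ge L\eta^{1-1/q}$, we have $\alpha L\eta\le\eta^{1/q}/100\le\sigma/100$. Hence $\alpha G\le\sigma/50$ and $m_0\le3\sigma/100+2\sigma^2\le\sigma/20$.

Let $\bar u=6\alpha G+2\eta$. Then $\bar u\le\sigma$ and $\bar u\le\max\{12\alpha G,4\eta\}$, so

$$
\big(\tfrac32\alpha L+1\big)\bar u^{\,q-1}\le\max\big\{\tfrac18(12\alpha\Gamma)^q,\ 6\alpha L\eta\big\}+\sigma\le\tfrac18.
$$

Lemma III.5 with $k=0$ gives $u_0\le3\alpha\sigma+3\alpha L\eta+2\eta\le\bar u$. Suppose that the lemma applies at index $k$ and that $u_k\le\bar u$. Then (7) gives $m_{k+1}\le u_k/8$. So the lemma applies at index $k+1$, and $u_{k+1}\le3\alpha\sigma+\bar u/8\le\bar u$. By induction it applies at every index, which proves the claim. ∎

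For the landing algorithm with a feasible start, $\Gamma=L^{1/2}(\ell\Delta)^{1/4}$. A merit function with a quadratic penalty of weight $L$, like the one in [1], tolerates an initial infeasibility of order $\eta=\sqrt{\Delta/L}$. Theorem III.6 covers this value when $L\ge\ell^2/\Delta$, and then $\Gamma$ has order $L^{3/4}\Delta^{1/4}$.

### D. Lower Bound for the Landing Algorithm

The dependence on $\Gamma$ is already forced on the circle $\mathrm{St}(2,1)$. Identify $\mathbb R^2$ with $\mathbb C$, let $\theta$ be the polar angle, and put $\beta=\alpha\lambda\in[0,1]$. Then $\mathrm{grad}f(x)=\frac12\partial_\theta f(x)\,ix$, and one iteration is

$$
x\mapsto N^n\Big(x\big[1-\beta(|x|^2-1)-\tfrac{i\alpha}2\partial_\theta f(x)\big]\Big). \tag{11}
$$

Here $N$ multiplies its argument by a real number.

Fix a smooth, even, $\pi$-periodic function $\varphi$ that is nondecreasing on $[0,\frac\pi2]$, equals $\theta^2/2$ on $[0,\frac13]$, and is constant on $[\frac12,\frac\pi2]$. Define

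$$
f_a(x)=a\,\chi\big(2(|x|^2-1)\big)\,\varphi(\theta).
$$

Choose an absolute constant $a_0\in(0,1]$ such that the gradient and Hessian of $f_{a_0}$ are bounded by $\frac12$. For $4\mu\le a\le a_0$, the function $f_a$ satisfies all three assumptions with $\mathcal S=\{\pm1\}$. Indeed, Assumption III.2 follows from (5). In the PŁ region, with $\theta$ measured from the nearest minimizer, $f_a=a\theta^2/2$ and $|\mathrm{grad}f_a|=a|\theta|/2$. We take $c_0\le a_0/64$.

For $s_0\in(0,1]$, let

$$
\rho(s_0)=N^n\Big(\sqrt{1+s_0^2}\Big),\qquad h(s_0)=|\rho(s_0)-1|.
$$

These are the radius and the infeasibility reached by a step of length $s_0$ from the circle. By (4),

$$
(s_0/2)^q\le h(s_0)\le s_0^2/2. \tag{12}
$$

The next lemma places a cycle at this radius without changing the objective near the circle. Write $\hat\alpha=\min\{\alpha,1\}$.

**Lemma III.7 (Off-Manifold Cycle).** Let $0<a\le a_0$, $0<s_0\le1$ and $0<|\theta_1|\le\frac\pi4$. There is a smooth function $g$ that vanishes near the circle and satisfies

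$$
\sup\|\nabla^2g\|\le C_2\,\frac{s_0/\hat\alpha+|\theta_1|}{h(s_0)} \tag{13}
$$

with an absolute constant $C_2\ge1$, such that the following holds for $f=f_a+g$. The point $z_1=\rho(s_0)e^{i\theta_1}$ has period at most two under (11), and $f\circ\Pi\ge a\varphi(\theta_1)$ on its orbit.

*Proof.* Write $\rho=\rho(s_0)\in[\frac12,\frac32]$, $h=h(s_0)$ and $E=\rho^2-1$. If $n=0$, then $E=s_0^2$. Otherwise $\rho\le1$ and $|E|\le2h$. In both cases $|E|\le s_0^2\le1$.

*The orbit.* Since $0\le\beta\le1$, considering the two signs of $E$ gives

$$
1-2|E|\le(1+E)(1-\beta E)^2\le1+|E|.
$$

Hence there is an $s\ge0$ with

$$
\rho^2\big((1-\beta E)^2+s^2\big)=1+s_0^2,\qquad\rho^2s^2\le3s_0^2. \tag{14}
$$

Let $\vartheta=\arg(1-\beta E+is)\in[0,\frac\pi2]$. From $\sin\vartheta=\rho s/\sqrt{1+s_0^2}$ we get $s\le3\vartheta\le9s_0$. Put

$$
\varsigma=\mathrm{sign}\,\theta_1,\qquad\theta_2=\theta_1+\varsigma\vartheta,\qquad z_2=\rho e^{i\theta_2},\qquad D=|z_1-z_2|.
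$$

Then $D\ge\vartheta/3\ge s/9$. Suppose that

$$
\nabla f(z_j)=p_j\triangleq(-1)^j\,\frac{2\varsigma s}{\alpha\rho^2}\,iz_j,\qquad j=1,2.
$$

The bracket in (11) then equals $1-\beta E+i\varsigma s$ at $z_1$, and its conjugate at $z_2$. By (14), the iteration exchanges $z_1$ and $z_2$. Moreover $|\theta_1|\le|\theta_2|\le\pi-|\theta_1|$, so $\varphi(\theta_2)\ge\varphi(\theta_1)$.

*The perturbation.* We need $\nabla g(z_j)=v_j\triangleq p_j-\nabla f_a(z_j)$. We have $|p_j|\le4s/\alpha$, $\nabla f_a(1)=0$ and $\|\nabla^2f_a\|\le\frac12$. Therefore

$$
|v_j|\le C(s_0/\hat\alpha+|\theta_1|),\qquad|v_1-v_2|\le CD/\hat\alpha. \tag{15}
$$

Consider the bump

$$
g_{z,v,\varrho}(x)=\langle v,x-z\rangle\,\chi(|x-z|^2/\varrho^2).
$$

Its gradient is $v$ at $z$, its value and gradient vanish for $|x-z|\ge\varrho$, and its Hessian is at most $C|v|/\varrho$. Let $g_1=g_{z_1,v_1,h/2}$, and define $g$ as follows.

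- If $D=0$, then $v_1=v_2$, and we take $g=g_1$.
- If $D\ge h/2$, we take $g=g_1+g_{z_2,v_2,h/2}$.
- If $0<D<h/2$, we take $g=g_1+g_{z_2,v',D}$ with $v'=v_2-\nabla g_1(z_2)$. Here $|v'|\le|v_2-v_1|+CD|v_1|/h$.

In each case $g$ has the required gradients and vanishes within distance $h/2$ of the circle. Finally, (15) and $h\le s_0$ give (13). ∎

**Theorem III.8.** There are absolute constants $c,C_1>0$ with the following property. Assume (6) and $0\le\eta\le(\Delta/\ell)^{q/2}$. For every $n\ge0$, $\alpha>0$ and $0\le\lambda\le1/\alpha$, there is an instance on which Algorithm 1 with $n_k=n$ needs at least

$$
c\,\frac{\ell+\Gamma}{\mu}\log\frac\Delta\varepsilon
$$

iterations to produce an $\varepsilon$-solution. If $\min\{\alpha,1/\ell\}\,\Gamma\ge C_1$, there is an instance on $\mathrm{St}(2,1)$ on which it never produces one.

*Proof.* We prove the second claim first. Let $\hat\alpha\Gamma\ge C_1$, with $C_1$ large.

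*Case 1: $L\eta\ge4C_2\sigma$.* Then $G\le2L\eta$, so $\Gamma\le2L\eta^{1-1/q}$. By (12) and continuity, there is an $s_0\le2\eta^{1/q}\le1$ with $h(s_0)=\eta$. Apply Lemma III.7 with $a=a_0$ and $\theta_1=\sigma$. The right side of (13) is at most

$$
\frac{2C_2}{\hat\alpha\,\eta^{1-1/q}}+\frac{C_2\sigma}{\eta}\le\frac{4C_2}{C_1}L+\frac L4\le\frac L2.
$$

So $f=f_a+g$ and $x_0=z_1$ form an instance. Every iterate has gap at least $a_0\Delta/2>\varepsilon$.

*Case 2: $L\eta<4C_2\sigma$.* Put $\Gamma_0=L^{1/q}\sigma^{1-1/q}$. Then $\hat\alpha\Gamma_0\ge C_1/(1+4C_2)$. Choose $a\in\{a_0,a_0/4\}$ with $\alpha a\notin(1,4)$, and start at the feasible point $x_0=e^{i\sigma}$. For any $f$ that equals $f_a$ near the circle, $x_1$ is a real multiple of $e^{i\theta_1}$, where

$$
\theta_1=\sigma-\arctan s_0,\qquad s_0=\alpha a\sigma/2.
$$

If $s_0>1$, take $f=f_a$. Then $\theta_1\in[-\frac\pi2,-\frac12]$, so $\varphi'(\theta_1)=0$. All later iterates stay on the line $\mathbb Re^{i\theta_1}$. Each of them is zero or has gap at least $a/18>\varepsilon$.

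If $s_0\le1$, the choice of $a$ gives $s_0\le\sigma/2$ or $s_0\ge2\sigma$. Since $\frac\pi4s_0\le\arctan s_0\le s_0$,

$$
\sigma/2\le|\theta_1|\le\min\{\tfrac\pi4,\ \sigma+s_0\}.
$$

Take $f=f_a+g$ from Lemma III.7, so that $x_1=z_1$. Let $\hat s=\hat\alpha a\sigma/2\le s_0$, and note that $|\theta_1|\le Cs_0/\hat\alpha$. By (12) and (13),

$$
\sup\|\nabla^2g\|\le C\frac{s_0}{\hat\alpha}\Big(\frac2{s_0}\Big)^q\le C\frac{\hat s}{\hat\alpha}\Big(\frac2{\hat s}\Big)^q\le CL\Big(\frac4{a\hat\alpha\Gamma_0}\Big)^q\le\frac L2
$$

for an absolute choice of $C_1$. So this is an instance. Every iterate has gap at least $a\sigma^2/8\ge a_0\Delta/32>\varepsilon$. This proves the second claim.

For the first claim, it remains to treat $\hat\alpha\Gamma<C_1$. There are two possibilities.

*Case 3: $\Gamma>C_1$ and $\alpha<C_1/\Gamma$.* Take $f=f_{4\mu}$ and $x_0=e^{i\theta_0}$, with $\theta_0=\sqrt{\Delta/(2\mu)}$. Let $\theta_k$ be the angle of the line through $x_k$. An iterate equal to zero stays there and is never a solution.

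If $\big||x_k|^2-1\big|\ge\frac12$, the line does not change. Otherwise the bracket in (11) has real part at least $\frac12$, and the angle decreases by an amount in $[0,4\alpha\mu\theta_k]$. As $4\alpha\mu\le\frac12$, every nonzero iterate satisfies

$$
f(\Pi(x_k))\ge\Delta(1-4\alpha\mu)^{2k}\ge\Delta e^{-16\alpha\mu k}.
$$

An $\varepsilon$-solution thus requires $k\ge\frac{\Gamma}{16C_1\mu}\log\frac\Delta\varepsilon$, and $\Gamma\ge(1+\Gamma)/2$.

*Case 4: $\Gamma\le C_1$.* The required bound has order $\frac1\mu\log\frac\Delta\varepsilon$. It follows from Theorem III.11(b), whose proof does not use this subsection. ∎

Theorems III.6 and III.8 give the first three rows of the table. The factor $\log(\Delta/\varepsilon)$ multiplies $\Gamma$ because a constant step that is safe at the start must be kept until the end. We now remove this restriction.

### E. Optimal Complexity of Product Methods

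The hard instance is a chain of blocks of columns. The gradient reveals the descent direction of a block only after the previous block has been rotated. The objective vanishes outside a thin tube around $\mathcal M$, and rotating a block while staying in this tube requires a polynomial of high degree. We prove this last fact first.

**Lemma III.9 (Rigidity).** Let $m\ge1$, $0<w\le1$ and $t_j=j/(2m)$ for $0\le j\le2m$. Let $P,Q$ be real polynomials of degree at most $m$, with $Q(0)=0$ and $|P(t_j)^2+Q(t_j)^2-1|\le w$ for all $j$. Then $|Q(t_j)|\le25\,m\,w^{1/(2m)}$ for all $j$.

*Proof.* Let $Z=P+iQ$, so that $|Z(t_j)|\le\sqrt2$. Put $\varrho=w^{-1/(2m)}/11$. If $\varrho<1$, the claim is immediate. Otherwise, Lagrange interpolation gives, for complex $|z|\le\varrho$,

$$
|P(z)^2+Q(z)^2-1|\le w\sum_{j=0}^{2m}\frac{(2\varrho)^{2m}(2m)^{2m}}{j!\,(2m-j)!}\le w(4e\varrho)^{2m}<1.
$$

Since $Z$ divides $P^2+Q^2$, every root $\zeta$ of $Z$ satisfies $|\zeta|>\varrho$.

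Write $Z(t)=Z(0)\prod_\zeta(1-t/\zeta)$, where $Z(0)$ is real. For $t\in[0,1]$, each of the at most $m$ factors has argument at most $\arcsin(1/\varrho)\le\pi/(2\varrho)$ in absolute value. Hence $|Q(t_j)|\le\sqrt2\,m\pi/(2\varrho)\le25\,m\,w^{1/(2m)}$. ∎

Next we build a smooth PŁ chain with thresholds. Fix a smooth nonincreasing $\Psi$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[\frac12,\infty)$. Fix a smooth $\omega:\mathbb R\to[0,\frac15]$ supported in $[-\frac14,\frac14]$ with $\omega'(0)=1$.

For a real $K\ge2$ and an integer $T\ge1$, let $a_j>0$ be given by $a_j^2=\frac\Delta K(1-\frac1K)^{j-1}$. For $\xi\in\mathbb R^T$, put $z_j=\xi_j/a_j$ and $z_0=1$, and define

$$
F(\xi)=\sum_{j=1}^Ta_j^2\Big[\tfrac12(1-z_j)^2+\Psi(z_{j-1})\,\omega(z_j)\Big].
$$

**Lemma III.10 (PŁ Chain).** Let $a=(a_1,\dots,a_T)$. Then $F(a)=0$, $F(0)\le\Delta$, $\|\nabla^2F\|\le C_3$ for an absolute constant $C_3\ge1$, and

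$$
\tfrac12\|\xi-a\|^2\le F(\xi)\le5K\|\nabla F(\xi)\|^2.
$$

Moreover, $\partial_jF(\xi)=0$ whenever $z_j=0$ and $z_{j-1}\le\frac14$.

*Proof.* We have

$$
\partial_jF/a_j=z_j-1+\Psi(z_{j-1})\omega'(z_j)+(1-\tfrac1K)\Psi'(z_j)\omega(z_{j+1}),
$$

where the last term is absent for $j=T$. This gives the final claim, and it shows that the Hessian is tridiagonal with bounded entries. The claims on $F(a)$ and $F(0)$ and the lower bound on $F$ follow from the definition.

The last term above is nonpositive, and it vanishes unless $z_j\le\frac12$. Thus $|\partial_jF|\ge a_j|1-z_j|$ whenever $\Psi(z_{j-1})\omega'(z_j)=0$. In particular, the summands of $F$ with $|z_j|>\frac14$ total at most $\frac12\|\nabla F\|^2$.

Each remaining summand is at most $a_j^2$. If there is one, let $i$ be the first index with $z_i<\frac12$. Then $\Psi(z_{i-1})=0$, so $|\partial_iF|\ge a_i/2$. The remaining summands therefore total at most $\sum_{j\ge i}a_j^2\le Ka_i^2\le4K\|\nabla F\|^2$. ∎

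**Theorem III.11.** Assume (6) and $\eta=0$. Define

$$
\nu=\frac{\log(L/\ell)}{\log(\ell/\varepsilon)},\qquad R=\frac\ell\mu\,\log\frac\Delta\varepsilon\,\log(2+\nu).
$$

(a) There is an instance on which every product method needs at least $cR$ rounds to produce an $\varepsilon$-solution.

(b) On the same instance, even if products are free, a product method needs at least $c\frac\ell\mu\log\frac\Delta\varepsilon$ sequential gradient evaluations.

(c) With $\alpha=\frac1{100\ell}$, $\lambda=\frac1{2\alpha}$ and the schedule (16) below, Algorithm 1 produces an $\varepsilon$-solution of every instance within $CR$ rounds.

*Proof.* **The instance.** Let $c_2\in(0,1]$ be an absolute constant chosen below, and set

$$
K=\frac{c_2}{72\mu},\qquad J=\Big\lceil\frac K4\log\frac\Delta\varepsilon\Big\rceil,\qquad T=J+\lceil K\rceil.
$$

For small $c_0$ we have $K\ge2$ and $J\ge2$. Using $1-1/K\ge e^{-2/K}$ and $\varepsilon\le\Delta\le\mu$, we obtain

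$$
Ka_J^2\ge\sqrt{\varepsilon\Delta},\qquad\sum_{j=J}^Ta_j^2\ge\tfrac12\sqrt{\varepsilon\Delta},\qquad a_T^2\ge e^{-3}a_J^2\ge\varepsilon\mu\ge\varepsilon^2.
$$

If $\nu<81$, put $\tau=m=1$. Otherwise put $\tau=\lfloor\log_9\nu\rfloor$ and $m=3^{\tau-2}$, so that $\nu\ge81m^2$. In both cases $\tau\ge c\log(2+\nu)$.

Let $r=T(2m+1)$ and $d=2r$. Write $x=\binom pv$ with $p,v\in\mathbb R^{r\times r}$, and take $x_0=\binom{I_r}0$. Divide the columns into $T$ blocks of size $2m+1$. Let $B_j\in\mathbb R^{r\times r}$ be the diagonal matrix of unit norm that is supported on block $j$ and has entries proportional to $t_0,\dots,t_{2m}$ there. With $\xi_j=\langle B_j,v\rangle$, define

$$
\Phi(v)=F(\xi)+\tfrac12\Big\|v-\sum_j\xi_jB_j\Big\|^2,\qquad\Sigma(t)=\int_0^t\chi(s/C_3)\,ds,
$$

$$
f(x)=c_2\,\chi\big(L\|x^\top x-I_r\|^2\big)\,\Sigma(\Phi(v)).
$$

**Verification of the assumptions.** The $B_j$ are orthonormal. By Lemma III.10, $\|\nabla^2\Phi\|\le C_3$ and $0\le\Phi\le5K\|\nabla\Phi\|^2$. The only zero of $\Phi$ is $v^*=\sum_ja_jB_j$, and $\|v^*\|\le\sigma$.

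Nonnegativity and smoothness give $\|\nabla\Phi\|^2\le2C_3\Phi$. The function $\Sigma$ is the identity on $[0,C_3/2]$ and is constant beyond $C_3$. Hence $\Sigma\circ\Phi$ and its first two derivatives are bounded by absolute constants.

The cutoff factor is supported where $\|x^\top x-I_r\|\le L^{-1/2}\le1$, and there the singular values of $x$ are at most $\sqrt2$. Its gradient is therefore at most $C\sqrt L$ and its Hessian at most $CL$. It equals $1$ near $\mathcal M$. So Assumption III.1 holds for a small absolute $c_2$. Assumption III.2 then also holds for small $c_2$, by (5) with $\tilde f=c_2\,\Sigma\circ\Phi$.

We have $f\ge0$ and $\mathcal S=\{x\in\mathcal M\mid v=v^*\}$. The point of $\mathcal S$ with $p=(I_r-v^{*2})^{1/2}$ is within $\sqrt2\,\sigma\le\delta$ of $x_0$. Also $f(x_0)\le\Delta$.

On $\mathcal M\cap\mathcal D(\mathcal S,2\delta)$ we have $\|v\|\le\frac12$ and $\Phi\le2C_3\delta^2<C_3/2$, so $f=c_2\Phi$ nearby. There, the lower half of $\mathrm{grad}f$ equals $\frac{c_2}2(\nabla\Phi-v\nabla\Phi^\top v)$, which has norm at least $\frac38c_2\|\nabla\Phi\|$. Hence

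$$
f\le\frac{36K}{c_2}\|\mathrm{grad}f\|^2=\frac1{2\mu}\|\mathrm{grad}f\|^2,
$$

which is Assumption III.3.

**Degrees.** Say that $x=\binom pv$ has *type* $(\gamma_1,\dots,\gamma_T)$ if $p$ and $v$ are diagonal and the following holds in each block $j$. The diagonal entries of $p$ and $v$ are $P_j(t_i)$ and $Q_j(t_i)$, $0\le i\le2m$, for real polynomials of degree at most $\gamma_j$ with $Q_j(0)=0$. Call block $j$ *closed* if $\gamma_j=0$. In a closed block, $Q_j=0$ and $\xi_j=0$.

The matrices of a given type form a linear space, and all blocks of $x_0$ are closed. If $x,y,z$ have type $(\gamma_j)$, then $xy^\top z$ has type $(3\gamma_j)$.

Let $x$ have type $(\gamma_j)$. If $\|x^\top x-I_r\|\ge L^{-1/2}$, then $\nabla f(x)=0$. Otherwise $\nabla f(x)$ is a linear combination of

$$
xx^\top x-x,\qquad\binom0v,\qquad(\partial_jF-\xi_j)\binom0{B_j}\quad(1\le j\le T).
$$

In this second case, let block $j\ge2$ be closed. By Lemma III.10, the term with $B_j$ vanishes if $z_{j-1}\le\frac14$. This holds in each of two situations.

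1. Block $j-1$ is closed. Then $z_{j-1}=0$.
2. We have $\tau\ge2$ and $\gamma_{j-1}\le m$. The diagonal entries of $x^\top x$ in block $j-1$ are $P_{j-1}(t_i)^2+Q_{j-1}(t_i)^2$. So Lemma III.9 applies with $w=L^{-1/2}=\varepsilon^{\nu/2}$, and
$$
|\xi_{j-1}|\le\sqrt{2m}\cdot25m\,\varepsilon^{\nu/(4m)}\le36\,m^{3/2}\varepsilon^{20m}\le\varepsilon/4\le a_{j-1}/4.
$$

In summary, $\nabla f(x)$ has degree at most $\max\{1,3\gamma_j\}$ in block $j$, and a closed block stays closed in situations 1 and 2.

**Proof of (a).** We claim that every element of $\mathcal V_k$ has type $(\gamma_j(k))$, where

$$
\gamma_j(k)=\begin{cases}0,&k\le(j-1)\tau,\\3^{\,k-1-(j-1)\tau},&k>(j-1)\tau.\end{cases}
$$

This is true for $k=0$. Assume it for $k$, and fix $j$. If $k+1>(j-1)\tau$, then $\gamma_j(k+1)=\max\{1,3\gamma_j(k)\}$, as required.

If $k+1\le(j-1)\tau$, then $j\ge2$ and $k-1-(j-2)\tau\le\tau-2$. For $\tau=1$, block $j-1$ is closed. For $\tau\ge2$, we have $\gamma_{j-1}(k)\le m$. Either way block $j$ stays closed, which proves the claim.

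Now let $x\in\mathcal V_k$ have full rank, with $k\le(J-1)\tau$. Blocks $J,\dots,T$ are closed. The columns of $x$ are orthogonal, so $\Pi$ only rescales them. Hence $\xi_J=\dots=\xi_T=0$ at $\Pi(x)$, and Lemma III.10 gives

$$
f(\Pi(x))\ge c_2\,\Sigma\Big(\tfrac12\sum_{j=J}^Ta_j^2\Big)\ge\frac{c_2}4\sqrt{\varepsilon\Delta}>\varepsilon,
$$

provided that $c_0<c_2^2/16$. Since $(J-1)\tau\ge cR$, part (a) follows.

**Proof of (b).** Products and linear combinations keep closed blocks closed. By situation 1, after $k$ sequential gradient evaluations all blocks $j>k$ are closed. By the last display, an $\varepsilon$-solution needs at least $J$ evaluations.

**Proof of (c).** In the normalization $\ell=1$, take

$$
n_k=\Big\lceil\log_2\Big(1+\frac{\log L}{\log(1/\Delta_k)}\Big)\Big\rceil,\qquad\Delta_k=\Big(1-\frac\mu{200}\Big)^k\Delta. \tag{16}
$$

Here $m_0=0$. If Lemma III.5 applies at index $k$, then $u_k^2\le\Delta_k$, and

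$$
\big(\tfrac32\alpha L+1\big)u_k^{q_k-1}\le2L\,\Delta_k^{2^{n_k}-1/2}\le2\sqrt{\Delta_k}\le\tfrac18.
$$

By (7) and induction, the lemma applies at every index. Thus $x_{k_*}$ is an $\varepsilon$-solution for $k_*=\lceil\frac{200}\mu\log\frac{2\Delta}\varepsilon\rceil$.

The sequence $\log(1/\Delta_k)$ is affine in $k$, and its slope is at most its initial value. Hence $\log(1/\Delta_k)\ge\frac{k+1}{k_*+1}\log(1/\varepsilon)$ for $k\le k_*$. This gives

$$
n_k\le1+\log_2(1+\nu)+\log_2\frac{k_*+1}{k+1}.
$$

The last terms sum to at most $(k_*+1)\log_2e$. Therefore $\sum_{k<k_*}(n_k+2)\le CR$. ∎

The method in (c) uses $O(R)$ matrix multiplications in total, and its number of gradient evaluations matches (b). Part (b) also shows that, in this worst-case setting, momentum cannot improve the factor $\ell/\mu$ to its square root.

## IV. Conclusion

We determined how far the local guarantee of [1] can be improved in its dependence on the ambient smoothness. With a feasible start and the best constant parameters satisfying $\alpha\lambda\le1$, the complexity of the landing algorithm grows like $L^{1/2}$. With $n$ corrections per step, it grows like $L^{1/2^{n+1}}$. A decreasing number of corrections reduces the growth to $\log\log L$ at fixed accuracy, and no product method does better.

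These are worst-case results for constructed objectives, and particular problems such as PCA may behave much better. It remains open whether the bounds change when third derivatives are bounded or gradients are stochastic. Methods that use auxiliary matrices or entrywise operations also lie outside our lower bounds.
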